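# The Price of Transition Anarchy in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of anarchy presumes that all players have settled on the same equilibrium. The price of $m$-transition anarchy drops this presumption: each player takes her strategy from one of $m$ pure Nash equilibria. We determine its worst-case growth in unweighted atomic congestion games whose costs are polynomials of fixed degree at most $d$ with nonnegative coefficients. It equals $(1+o(1))\,M^{d/(d+1)}\,m^{d+d/(d+1)}$, where $M=\max_{z\in\mathbb N}\big((z+1)^d-z^{d+1}\big)$. For affine costs it lies between $m^{3/2}$ and $m^{3/2}+3m$, which refutes the linear bound previously claimed for subadditive costs. The lower bound holds in directed multi-commodity networks. The upper bound extends to coarse correlated equilibria and, asymptotically, to players who independently sample equilibria from different beliefs, with $m$ measuring their disagreement. For singleton and matroid games, the growth drops to $\Theta((m\log m/\log\log m)^d)$. Finally, no nonnegative tolls determined by a resource's cost function and by $m$ improve the exponent $d+d/(d+1)$. Tolls tailored to the instance achieve $O((m\log m/\log\log m)^d)$ in every game of the class, while $m^d$ is unavoidable in the worst case.

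## 1 Introduction

A bound on the price of anarchy describes players who agree on which equilibrium is being played. Such agreement is often missing. Drivers subscribe to competing navigation services, each of which recommends its own equilibrium. Software agents are trained in separate simulations and then deployed together. Every participant plays an equilibrium strategy, yet the resulting profile need not be an equilibrium.

Polevoy [17] formalised this situation. An *$m$-transition* is a profile assembled from at most $m$ equilibria, and the *price of $m$-transition anarchy*, $m$-PoTA, compares the worst such profile with the optimum. In general games the loss is unbounded already for $m=2$. The question is therefore how fast it grows in games whose equilibria are known to be efficient, and what a designer can do about it. Congestion games are the standard class of this kind. For them, Theorem 2 of [17] asserts that $m\text{-PoTA}\le m\cdot\mathrm{PoA}$ under subadditive costs. We show that this is false even for linear costs, and we find the true growth.

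For polynomial costs of degree $d$, two exponents suggest themselves. Sending $m$ groups to the same resource multiplies each player's cost by $m^d$, while adding up $m$ whole equilibria gives an upper bound of order $m^{d+1}$. The truth lies strictly between the two. Each player may follow an equilibrium that is unusually bad for her, and this selection costs a further factor of order $m^{d/(d+1)}$.

The table lists our worst-case bounds for unweighted games with polynomial costs of fixed degree at most $d$ and nonnegative coefficients. Here $\lambda\sim\log m/\log\log m$.

| Setting | Worst-case $m$-PoTA | Where |
|---|---|---|
| General games; directed multi-commodity networks | $(1+o(1))M^{d/(d+1)}m^{d+d/(d+1)}$ | Theorems 1, 4 |
| Symmetric games | $\Theta(m^d)$ | Observation 1 |
| Singleton and matroid games | $\Theta((m\lambda)^d)$ | Theorem 3 |
| General games, best local tolls | $\Theta(m^{d+d/(d+1)})$ | Theorems 1, 5 |
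| General games, best instance-dependent tolls | between $m^d$ and $O((m\lambda)^d)$ | Theorem 6 |

With $n$ players and no limit on the number of equilibria, the price of transition anarchy is $\Theta(n^{d+d/(d+1)})$. We also show that the loss is governed by how much the players disagree. If they independently sample equilibria from a common belief, the expected loss is a constant depending only on $d$, however many equilibria there are.

Section 2 gives the definitions, and Section 3 proves the main bound. Section 4 treats symmetric and matroid games, Section 5 networks, and Section 6 tolls. Section 7 discusses related work, and Section 8 concludes. Three proofs are deferred to the appendix.

## 2 Model

Fix an integer $d\ge1$ and put $p=d+1$. Asymptotic notation hides constants that depend only on $d$.

A **congestion game** [18] has a finite set $N$ of $n$ players, a finite set $E$ of resources, and strategy sets $S_i\subseteq 2^E$. In a profile $s$, the load $n_e(s)$ is the number of players using $e$. Player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(n_e(s))$, and the social cost is
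$$\mathrm{SC}(s)=\sum_i C_i(s)=\sum_e n_e(s)\,c_e(n_e(s)).$$
Unless stated otherwise, each $c_e$ is a polynomial of degree at most $d$ with nonnegative coefficients. Hence
$$c_e(x)\le c_e(x')\le (x'/x)^d\,c_e(x)\qquad\text{for }0<x\le x'.\tag{1}$$
We fix an optimal profile $o$, write $y_e=n_e(o)$, and assume $\mathrm{OPT}=\mathrm{SC}(o)>0$.

**Equilibrium** means pure Nash equilibrium. The price of anarchy, PoA, is the largest value of $\mathrm{SC}(s)/\mathrm{OPT}$ over equilibria. Every equilibrium $s$ satisfies
$$C_i(s)\le\sum_{e\in s_i'}c_e(n_e(s)+1)\qquad\text{for all }i\in N,\ s_i'\in S_i.\tag{2}$$
A **coarse correlated equilibrium** is a random profile from which no player gains in expectation by switching to a fixed strategy. It satisfies (2) in expectation.

Two quantities recur. Let
$$M=\max_{z=1,2,\dots}\big((z+1)^d-z^{p}\big),$$
so that $M=1,3,11,49$ for $d=1,2,3,4$. For real $m\ge1$, let $\lambda=\lambda(m)\ge1$ solve $\lambda^\lambda=m$. Then $\lambda\sim\ln m/\ln\ln m$.

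### 2.1 Limited Transitions

**Definition 1** ([17]). A profile $t$ is an **$m$-transition** if there are equilibria $s^1,\dots,s^m$ and a partition of $N$ into possibly empty groups $G_1,\dots,G_m$ such that $t_i=s^k_i$ for $i\in G_k$. The **$m$-PoTA** of the game is the largest value of $\mathrm{SC}(t)/\mathrm{OPT}$ over $m$-transitions. The **PoTA** is the $n$-PoTA.

### 2.2 Random Transitions

Players may also be unsure which equilibrium to follow.

**Definition 2.** Given profiles $s^1,\dots,s^r$, the **belief** of player $i$ is a probability vector $(\mu_{ik})_{k\le r}$. In the **random transition**, every player $i$ independently draws an index $k$ from her belief and plays $s_i^k$. With $\nu_k=\max_i\mu_{ik}$, the **effective degree** is $\sum_k\nu_k$. The **anticipated cost** is
$$W=\sum_i\sum_k\mu_{ik}\,C_i(s^k).$$

A common belief has effective degree 1. An $m$-transition corresponds to zero–one beliefs. It has effective degree at most $m$, and $W=\sum_k\sum_{i\in G_k}C_i(s^k)$.

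When the $s^k$ are coarse correlated equilibria, we allow them any joint distribution that is independent of the players' draws of indices. All costs, including $W$, are then taken in expectation.

## 3 Bounding Efficiency of Limited Transitions

**Theorem 1.** For every $m\ge2$, the supremum of $m$-PoTA over congestion games with polynomial costs of degree at most $d$ satisfies
$$m^d\Big(\big\lfloor (M(m-1))^{1/p}\big\rfloor+1\Big)^d\ \le\ \sup m\text{-PoTA}\ \le\ m^d\Big((Mm)^{1/p}+d+2\Big)^d .$$
It is therefore $(1+O(m^{-1/p}))\,M^{d/p}\,m^{d+d/p}$. For affine costs it lies between $m\lceil\sqrt m\,\rceil$ and $m(\sqrt m+3)$. The upper bound also holds for $m=1$, and for transitions of coarse correlated equilibria.

The proof rests on three ideas.

- **Collisions cost $m^d$.** The realised cost is at most $m^d$ times the anticipated cost.
- **An equilibrium has a budget for congestion.** A player anticipates a high cost only if the resources of her optimal strategy are overloaded. An equilibrium can afford overloads of total size $M\cdot\mathrm{OPT}$.
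- **The budget can be aimed at one group.** Overloading the optimal resources of a $1/m$ fraction of the players to level $L$ costs about $(L^p/m)\,\mathrm{OPT}$. This allows $L\approx(Mm)^{1/p}$, and those players then pay $L^d$ times their optimal cost.

### 3.1 The Upper Bound

**Lemma 1.** If $t$ is assembled from arbitrary profiles $s^1,\dots,s^m$ as in Definition 1, then $\mathrm{SC}(t)\le m^dW$.

*Proof.* Fix a resource $e$ with $X=n_e(t)>0$, and let $x_k$ of its users belong to $G_k$. Then $x_k\le n_e(s^k)$ and $\sum_kx_k=X$. By (1) and convexity,
$$\sum_kx_k\,c_e(n_e(s^k))\ \ge\ \sum_k x_k\Big(\frac{x_k}{X}\Big)^dc_e(X)\ \ge\ \frac{X\,c_e(X)}{m^d}.$$
Sum over $e$. ∎

For a cost function $c$ and integers $x,y\ge0$, define the slack
$$\Delta(x,y)=M\,y\,c(y)+x\,c(x)-y\,c(x+1).$$

**Lemma 2.** We have $\Delta(x,y)\ge0$. If $y\,c(y)>0$ and $\delta=\Delta(x,y)/(y\,c(y))$, then
$$c(x+1)\le c(y)\,(\delta^{1/p}+d+2)^d .$$

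*Proof.* Nonnegativity is clear if $y=0$ or $x+1\le y$, since $M\ge1$. Otherwise let $z=\lfloor x/y\rfloor\ge1$. Then $zy\le x$ and $x+1\le(z+1)y$, so
$$y\,c(x+1)-x\,c(x)\le y\,c(zy)\big((1+1/z)^d-z\big).$$
If the bracket is positive, then $c(zy)\le z^dc(y)$ bounds the right side by $M\,y\,c(y)$. This proves the first claim.

For the second, let $u=(c(x+1)/c(y))^{1/d}$. We may assume $u>d+2$. Then $x+1>y$, and (1) gives $u\le(x+1)/y$. By (1) and Bernoulli's inequality,
$$x\,c(x)\ge(x+1)\Big(1-\frac1{x+1}\Big)^{p}c(x+1)\ge(x-d)\,c(x+1).$$
Hence
$$\delta\ge u^d\Big(\frac{x-d}{y}-1\Big)\ge u^d(u-d-2)\ge(u-d-2)^p.\qquad∎$$

**Lemma 3.** For beliefs of effective degree at most $m$ over coarse correlated equilibria,
$$W\le\big((Mm)^{1/p}+d+2\big)^d\,\mathrm{OPT}.$$

*Proof.* Let $\Delta_{ek}$ and $\delta_{ek}$ be the quantities of Lemma 2 for $c=c_e$, $x=n_e(s^k)$ and $y=y_e$. Summing (2) over the players, with $s_i'=o_i$, gives
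$$\sum_e\mathbb E\,\Delta_{ek}\le M\cdot\mathrm{OPT}\qquad\text{for every }k.\tag{3}$$

Put $y_{ek}=\sum_{i:\,e\in o_i}\mu_{ik}$. Then $\sum_ky_{ek}=y_e$ and $y_{ek}\le\nu_ky_e$. Draw a pair $(e,k)$ with probability $y_{ek}c_e(y_e)/\mathrm{OPT}$, independently of the equilibria, and let $\delta=\delta_{ek}$. Since all slacks are nonnegative, (3) yields
$$\mathbb E\,\delta\le\frac1{\mathrm{OPT}}\sum_k\nu_k\sum_e\mathbb E\,\Delta_{ek}\le Mm .$$
By (2) and Lemma 2,
$$W\le\sum_{e,k}y_{ek}\,\mathbb E\,c_e(n_e(s^k)+1)\le \mathrm{OPT}\cdot\mathbb E\,(\delta^{1/p}+d+2)^d .$$
Finally, Minkowski's and Jensen's inequalities give
$$\|\delta^{1/p}+d+2\|_d\le\|\delta^{1/p}\|_p+d+2\le(Mm)^{1/p}+d+2.\qquad∎$$

Lemmas 1 and 3 prove the upper bound of Theorem 1.

### 3.2 Tightness

We use the following format here and in Section 6. Every player has strategies numbered $0,1,\dots,m$. A resource is specified by sets of players $U_0,\dots,U_m$, and it belongs to strategy $k$ of player $i$ exactly when $i\in U_k$. Sets that we do not mention are empty. A resource of **weight** $w$ has cost $wx^d$. In the profile $s^k$ everybody plays strategy $k$, so the resource has load $|U_k|$.

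*Proof of the lower bound in Theorem 1.* Let $z$ attain the maximum that defines $M$, and put
$$L=\lfloor(M(m-1))^{1/p}\rfloor,\qquad H=(L+1)^d.$$

We first check that
$$2^dH\ge(z+1)^d.\tag{4}$$
It suffices to show $L\ge a$ for $a=\lfloor z/2\rfloor$, and we may assume $a\ge1$. Since $M>0$, we have $(1+1/a)^d\ge(1+1/z)^d>z\ge2a$. Thus $M\ge(a+1)^d-a^p\ge a^p$, and so $L\ge a$.

Take groups $G_1,\dots,G_m$ of $g=mz+L$ players each, and two kinds of resources.

- **Homes of $G_j$.** There is one for every tuple of pairwise disjoint sets $U_0,\dots,U_m$ such that
  - $U_0\subseteq G_j$ and $|U_0|=1$;
  - $U_k\subseteq G_j$ and $|U_k|=z$ for $k\notin\{0,j\}$;
  - $U_j\subseteq N\setminus G_j$ and $|U_j|=L$.

  The homes of $G_j$ have equal weights that sum to $g$.
- **Meeting resources.** Number the players of each group from 1 to $g$. For each $r\le g$ there is a resource of weight $H$, for which $U_k$ consists of the $r$-th player of $G_k$, for $k=1,\dots,m$.

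Consider $i\in G_j$. Her strategies are pairwise disjoint, and symmetry determines their content.

- Strategy $0$ consists of homes of $G_j$ of total weight 1.
- Strategy $j$ consists of her meeting resource.
- Strategy $k\notin\{0,j\}$ consists of homes of $G_j$ of total weight $z$, and homes of $G_k$ of total weight $L/(m-1)$.

In $s^j$ she pays $H$. The homes of $G_j$ have load $L$, so every deviation costs at least $(L+1)^d=H$.

In $s^k$ with $k\notin\{0,j\}$ she pays
$$z^p+\frac{L^p}{m-1}\le z^p+M=(z+1)^d .$$
The homes of $G_j$ now have load $z$, so deviating to any strategy other than $j$ costs at least $(z+1)^d$. Deviating to $j$ costs $2^dH$, which is no better by (4).

Thus $s^1,\dots,s^m$ are equilibria. If every $G_k$ follows $s^k$, then every meeting resource has load $m$, and every player pays $Hm^d$. In $s^0$ every player pays 1. Hence $m\text{-PoTA}\ge Hm^d$. ∎

Affine congestion games have $\mathrm{PoA}\le5/2$ [3, 8]. For $d=1$ and $m=5$, our game has $m\text{-PoTA}\ge15>5\cdot\frac52$, contradicting [17, Theorem 2]. The argument given there passes from an inequality for $c_e(n_e)$ to one for the social cost, and this step overlooks the factor $n_e$. For nondecreasing costs, the correct order is as follows; the proof is in the appendix.

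**Proposition 1.** Over congestion games with nonnegative, nondecreasing, subadditive cost functions, the worst-case $m$-PoTA is $\Theta(m^{3/2})$.

### 3.3 Efficiency of Random Transitions

Let $S(p,j)$ denote the Stirling numbers of the second kind, and put
$$B(m)=\sum_{j=1}^{p}S(p,j)\,m^{j-1}=m^d+O(m^{d-1}).$$

**Theorem 2.** Let the beliefs have effective degree at most $m$, for a real $m\ge1$, and be supported on any finite number of coarse correlated equilibria. Then the random transition $t$ satisfies
$$\mathbb E\,\mathrm{SC}(t)\le B(m)\,W\le B(m)\big((Mm)^{1/p}+d+2\big)^d\,\mathrm{OPT}.$$

The proof is in the appendix. By Theorem 1, this bound is asymptotically tight, including its leading constant. For a common belief over pure equilibria we have $W\le\mathrm{PoA}\cdot\mathrm{OPT}$, so the expected ratio is at most $B(1)\cdot\mathrm{PoA}$. Here $B(1)$ is the $p$-th Bell number.

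## 4 Particular Cases

### 4.1 Symmetric Games

A game is **symmetric** if all players have the same strategy set. In such a game, an equilibrium cannot single out a group.

**Observation 1.** Symmetric games satisfy $m\text{-PoTA}\le(2m)^d\,\mathrm{PoA}=O(m^d)$, and some have $m\text{-PoTA}\ge m^d$.

*Proof.* In an equilibrium $s$, player $i$ may copy any player $j$. So $C_i(s)\le2^dC_j(s)$ by (1) and (2). Averaging over $j$ gives $C_i(s)\le2^d\,\mathrm{PoA}\cdot\mathrm{OPT}/n$, and Lemma 1 gives the upper bound.

For the lower bound, following [17], take $m$ players and $m$ parallel links of cost $x^d$. Fix an equilibrium and a link that it uses. Permuting the players gives, for each player, an equilibrium in which she uses that link. The resulting transition costs $m^p$, while $\mathrm{OPT}=m$. ∎

### 4.2 Singleton and Matroid Games

In a **matroid game** [1], each $S_i$ is the set of bases of a matroid, which may depend on $i$. **Singleton games**, where each player picks one resource from her own list, are the case of rank one. Here an equilibrium can single out a group, but only by a polylogarithmic factor.

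**Theorem 3.** Every matroid game satisfies $m\text{-PoTA}\le6\,(12\,d\,m\lceil\lambda\rceil)^d$. For every $m\ge2$, some singleton game has $m\text{-PoTA}\ge\frac12(m\lambda/4)^d$. So in both classes the worst case is $\Theta((m\log m/\log\log m)^d)$.

For the upper bound, we merge the congestion of all the equilibria into one price per resource, using an $\ell_q$ norm with $q\approx\ln m$. The next lemma transfers the equilibrium conditions to these prices. We use the standard fact that a basis has minimum weight if and only if, for every threshold, its elements below the threshold span all the elements below the threshold.

**Lemma 4.** Let $\alpha,\beta$ be nonnegative weights on the ground set of a matroid. If $A$ is a basis of minimum $\alpha$-weight and $B$ is a basis of maximum $\beta$-weight, then
$$\sum_{e\in A}\alpha_e\beta_e\le\sum_{e\in B}\alpha_e\beta_e .$$

*Proof.* Write $\alpha$ and $\beta$ as nonnegative combinations of indicators of their upper level sets. It then suffices to prove $|A\cap U\cap V|\le|B\cap U\cap V|$ for $U=\{\alpha\ge a\}$ and $V=\{\beta\ge b\}$.

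Let $F$ be the complement of $U$. Then $A\cap F$ spans $F$, and $B\cap V$ spans $V$. The set $(A\cap F)\cup(A\cap U\cap V)$ is an independent subset of $F\cup V$. The set $F\cup(B\cap U\cap V)$ contains $F$ and $B\cap V$, so it spans $F\cup V$. Therefore
$$\operatorname{rk}F+|A\cap U\cap V|\le\operatorname{rk}(F\cup V)\le\operatorname{rk}F+|B\cap U\cap V|.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Fix an $m$-transition and write $n_e^k=n_e(s^k)$. Put $q=1+\ln m$ and
$$R_e=\Big(\sum_{k=1}^mc_e(n_e^k+1)^q\Big)^{1/q},\qquad Y=\sum_ey_eR_e .$$
By (2), $W\le Y$. By Lemma 1, it suffices to show that $Y\le6T^d\,\mathrm{OPT}$ for $T=12d\lceil\lambda\rceil$.

Let $\beta_e=R_e^{1-q}$ when $R_e>0$. When $R_e=0$, the resource is free, and we let $\beta_e$ be the largest of the values just defined. Let $B_i$ be a basis of player $i$ of minimum $R$-weight. It also has maximum $\beta$-weight.

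Fix $i$ and $k$. Give $e$ the weight $c_e(n_e^k)$ if $e\in s_i^k$, and $c_e(n_e^k+1)$ otherwise. Since $s^k$ is an equilibrium, $s_i^k$ is a minimum basis for these weights, and hence for their $q$-th powers. Lemma 4 gives
$$\sum_{e\in s_i^k}\beta_e\,c_e(n_e^k)^q\le\sum_{e\in B_i}\beta_e\,c_e(n_e^k+1)^q .$$
Summed over $k$, the right side equals $\sum_{e\in B_i}R_e$, which is at most $\sum_{e\in o_i}R_e$. Summing also over $i$,
$$\sum_e\beta_e\sum_kn_e^k\,c_e(n_e^k)^q\le Y.\tag{5}$$

Our choice of $T$ satisfies $T\ln(T/4)\ge12d\lambda(1+\ln\lambda)\ge dq$. So whenever $y\ge1$ and $x\ge Ty$, inequality (1) gives
$$x\,c_e(x)^q\ge Ty\exp(-dq/T)\,c_e(x+1)^q\ge4y\,c_e(x+1)^q.\tag{6}$$

Call a resource with $y_e\ge1$ *heavy* if the indices $k$ with $n_e^k\ge Ty_e$ contribute at least half of $R_e^q$. By (6), a heavy resource contributes at least $2y_eR_e$ to the left side of (5). Thus the heavy resources account for at most half of $Y$.

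Every other resource with $y_e\ge1$ has $R_e^q\le2m\,c_e(Ty_e)^q$. Since $(2m)^{1/q}\le3$, this gives $R_e\le3T^dc_e(y_e)$. Hence $Y/2\le3T^d\,\mathrm{OPT}$. ∎

*Proof of the lower bound in Theorem 3.* Let $h=\lfloor\lambda\rfloor$, so that $h^h\le m$. Take $\lfloor m/h^h\rfloor$ disjoint copies of the cube $\mathbb Z_h^h$. Together they have $m'$ points, where $m/2\le m'\le m$.

Each point is a resource of cost $x^d$. One further *meeting* resource has cost $(h+1)^dx^d$. Every axis-parallel line has a *line player*, who may use any point of the line. Every point has a *point player*, who may use that point or the meeting resource.

In the reference profile, the player of a line in direction $j$ takes the point whose coordinates sum to $j$ modulo $h$, and point players take their own points. Every point then has load 2, so $\mathrm{OPT}\le2^pm'$.

For each point $v$, define $s^v$ by changing the reference profile in the cube of $v$ only. The player of a line in direction $j$ takes the point whose $j$-th coordinate is $v_j$. The point player of $v$ moves to the meeting resource.

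Let $a(u)$ be the number of coordinates in which a point $u$ of this cube agrees with $v$. Then $u\ne v$ has load $a(u)+1$, and $v$ has load $h$. We check that $s^v$ is an equilibrium.

- A line player at $u$ faces load at most $a(u)+1$. Every other point of her line has load $a(u)$, so moving does not help. Line players in the other cubes see load 2 everywhere.
- The point player of $v$ pays $(h+1)^d$, and would pay the same at $v$.
- Every other point player pays at most $(h+1)^d$, and would pay $2^d(h+1)^d$ at the meeting resource.

Let the point player of each $v$ follow $s^v$, and let the line players follow any one of these equilibria. This is an $m$-transition of cost at least $(h+1)^d(m')^p$. The ratio is at least $(h+1)^d(m')^d/2^p\ge\frac12(m\lambda/4)^d$. ∎

## 5 Routing Games

In an **atomic routing game**, the resources are the arcs of a directed graph. Each player has her own source and sink and may choose any simple path between them. Arcs of zero cost are allowed.

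**Theorem 4.** For every $m\ge2$, the lower bound of Theorem 1 is attained by an atomic routing game.

Stringing the resources of each strategy into a path can create unintended paths, and these may destroy the equilibria. We avoid this by first passing to a cover of the game with large girth, in which every unintended path is long. The proof is in the appendix.

## 6 Tolls

A **toll** on $e$ is a function $\tau_e\ge0$ of the load, the same for all players. Players minimise the **perceived costs** $c_e+\tau_e$, and transitions are formed from the equilibria of the tolled game. The social cost excludes the tolls.

### 6.1 Local Tolls

A mechanism is **local** if $\tau_e$ is determined by $c_e$ [14]. We also let it depend on $d$ and $m$, though not on the number of players. It need not be linear in $c_e$ or monotone in the load. Local tolls can lower the price of anarchy substantially, for instance from about 268 to about 55 when $d=4$ [14]. Against miscoordination they gain at most a constant factor.

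**Theorem 5.** For every $m\ge2$ and every local mechanism, there is a game in which all resources cost $x^d$ and some $m$-transition of strict equilibria of the tolled game costs at least
$$\frac{m^d}{6}\Big(\frac{m-1}3\Big)^{d/p}\mathrm{OPT}.$$

*Proof.* Let $f$ be the perceived cost that the mechanism assigns to $x^d$. Scaling $f$ does not affect the equilibria, so we may assume $\inf_{x\ge1}f(x)/x^d=1$. Put $K=f(1)\ge1$. We choose three integers.

1. There is $b\ge1$ with $f(b)\le2b^d$ and $f(b+1)\ge f(b)$. Start at any $b$ with the first property, and increase $b$ while $f$ decreases. The first property persists, and the process stops because $f(x)\ge x^d$.
2. There is $z\ge1$ with $Kf(z+1)/f(z)>K+\frac13$. Indeed, $f(\lceil2K\rceil)\ge2f(1)$, so some ratio $f(z+1)/f(z)$ is at least $2^{1/(2K)}>1+\frac1{3K}$.
3. There is $L\ge0$ with $Lf(L)\le(m-1)/3$ such that $H=f(L+1)$ is at least both $K$ and $((m-1)/3)^{d/p}$. Here $0\cdot f(0)=0$. Among the finitely many $L$ with the first property, take one that maximises $f(L+1)$. The candidate $0$ gives $H\ge K$. The largest candidate $L'$ satisfies $f(L'+1)^{p/d}\ge(L'+1)f(L'+1)>(m-1)/3$.

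Use the format of Section 3.2, with groups $G_1,\dots,G_m$ of size $g=bz$. For now, a resource of weight $w$ has perceived cost $wf$. There are four kinds of resources.

- **Private resources.** Each player $i$ has one, of weight 2, with $U_0=\{i\}$.
- **Homes.** Each $i\in G_j$ has one home for every $L$-subset $U_j$ of $N\setminus G_j$. It has $U_k=\{i\}$ for all $k\neq j$, including $k=0$. Her homes have equal weights that sum to 1.
- **Conventions.** Split each group into blocks of size $z$. For each shift $a\in\mathbb Z_m$ and each block number $r$, there is a resource of weight $K/f(z)$. For $k\ge1$, its set $U_k$ is the $r$-th block of $G_{k+a}$, with indices modulo $m$.
- **Meeting resources.** Split each group into blocks of size $b$. For each block number $r$, there is a resource of weight $H/f(b)$. For $k\ge1$, its set $U_k$ is the $r$-th block of $G_k$.

Each strategy $k\ge1$ of a player contains exactly one convention, and different strategies contain different ones. In $s^k$ she pays $K$ for her convention. After a deviation to another strategy $l\ge1$, she would pay more than $K+\frac13$ for the new one.

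Let $i\in G_j$. In $s^j$ she pays $K+H$, and her homes have load $L$. Deviating to strategy $0$ costs $2K+H$. Any other deviation costs more than $K+\frac13+H$.

In $s^k$ with $k\notin\{0,j\}$, she pays for a convention, for her own homes, and for homes of players of $G_k$ of total weight $L/(m-1)$. The total is
$$2K+\frac{Lf(L)}{m-1}\le2K+\frac13 .$$
Deviating to strategy $0$ costs $3K$. Deviating to $l\notin\{0,j\}$ costs more than $2K+\frac13$. Deviating to $j$ costs more than $K+\frac13+Hf(b+1)/f(b)\ge2K+\frac13$.

So $s^1,\dots,s^m$ are strict equilibria. In $s^0$, every player has true cost 3. If every $G_k$ follows $s^k$, the meeting resources have load $mb$. Every player then has true cost at least $H(mb)^d/f(b)\ge Hm^d/2$, which gives the claimed ratio.

It remains to remove the weights. By strictness, we may round the weights of the conventions and meeting resources slightly upwards to rationals. The other weights are already rational. Multiply all weights by a common denominator, and replace each resource by the corresponding number of unit copies. ∎

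Without tolls we may take $b=z=1$, so the game above has exactly $m$ players. Together with Theorem 1, this settles unlimited transitions.

**Corollary 1.** The worst-case PoTA of $n$-player congestion games with polynomial costs of degree at most $d$ is $\Theta(n^{d+d/(d+1)})$. The lower bound uses only strict equilibria.

### 6.2 Instance-Dependent Tolls

A designer who sees the whole game can reduce the exponent to $d$, and no further.

**Theorem 6.** For every game with polynomial costs of degree at most $d$ and every $m$, there are tolls under which
$$m\text{-PoTA}\le3p\,\big(3m(\lambda+d)\big)^d .$$
For every $m$, some such game has $m\text{-PoTA}\ge m^d$ under all tolls.

Our tolls make the perceived cost nearly constant up to about $\lambda$ times a target load, and exponential beyond it. The flat part makes every player's perceived cost nearly the same in all equilibria. The steep part limits overloads.

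*Proof.* For the lower bound, take the parallel links of Observation 1. Under any tolls, the game is symmetric and has an equilibrium [18], so the same argument applies.

For the upper bound, we first choose target loads. Let $\hat c_e(x)=c_e(\max\{1,x\})$. Choose mixed strategies $\sigma_i$ whose expected loads $\bar y_e$ minimise the convex potential [4]
$$\Phi=\sum_e\int_0^{\bar y_e}\hat c_e(x)\,dx .$$
Put $v_e=\max\{1,\bar y_e\}$ and $\pi_e=c_e(v_e)$. By first-order optimality, $\sigma_i$ is supported on strategies of minimum $\pi$-price. Call this minimum $P_i$, and let $P=\sum_iP_i=\sum_e\bar y_e\pi_e$.

By (1), $\hat c_e(x)\ge(x/\bar y_e)^d\pi_e$ for $0<x\le\bar y_e$. Also, the potential of $o$ is at most OPT. Hence
$$P\le p\,\Phi\le p\cdot\mathrm{OPT}.$$

Let $b=\lambda+1$ and $u_0=3(\lambda+d)$. Define the perceived costs
$$f_e(x)=u_0^d\,\pi_e\big(1+b^{\,x/v_e-u_0}\big).$$
For $u\ge u_0$ we have $(u/u_0)^d\le\exp((u-u_0)/3)\le b^{u-u_0}$. Therefore $c_e(x)\le\pi_e\max\{1,x/v_e\}^d\le f_e(x)$, and the tolls $f_e-c_e$ are nonnegative.

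Let $s$ be an equilibrium of the tolled game, and put $\theta_e=\pi_e\,b^{\,n_e(s)/v_e-u_0}$. One more user multiplies $\theta_e$ by at most $b$. Comparing $s_i$ with a deviation drawn from $\sigma_i$ gives
$$\sum_{e\in s_i}(\pi_e+\theta_e)\le P_i+b\sum_e\Pr[e\in\sigma_i]\,\theta_e.\tag{7}$$
Let $Q=b\sum_e\bar y_e\theta_e$. Since $\sum_{e\in s_i}\pi_e\ge P_i$, summing (7) over the players gives $\sum_en_e(s)\theta_e\le Q$.

Now split the resources in the definition of $Q$. If $n_e(s)\ge2b\bar y_e$, then $b\bar y_e\theta_e\le n_e(s)\theta_e/2$. Otherwise $n_e(s)/v_e<2b$, and
$$b\,\theta_e\le\pi_e\,b^{2b+1-u_0}\le\pi_e\,b^{-\lambda}\le\pi_e/m .$$
Thus $Q\le Q/2+P/m$, that is, $Q\le2P/m$.

Given an $m$-transition, sum (7) over $i\in G_k$ in the equilibrium $s^k$, and then over $k$. True costs are at most perceived costs, so
$$W\le u_0^d\Big(P+m\cdot\frac{2P}m\Big)\le3p\,u_0^d\,\mathrm{OPT}.$$
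Lemma 1 completes the proof. ∎

## 7 Background

Nash [13] singled out games whose equilibria are interchangeable. The same concern appears in multi-agent learning as zero-shot coordination [11]. The closest earlier work is Polevoy's [17], which introduced transitions and their prices and gave the lower bound $m$ for linear costs. We know of no earlier superlinear lower bound for linear costs, and of no valid upper bound of order below $m^{d+1}$. Piliouras et al. [16] observe that robust price of anarchy bounds can be large enough to admit fully miscoordinated states. They do not study profiles assembled from several equilibria.

The price of anarchy of congestion games was determined for affine costs in [3, 8] and for polynomials in [2]. Roughgarden [19] unified these arguments as smoothness and showed that they extend to coarse correlated equilibria. The first claim of Lemma 2 is an inequality of this type. Our addition is to retain its slack and use it to control the tail of the players' costs. Specifying resources by the sets of players that use them is a common way to build tight instances, for example in [14, 19].

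Matroid congestion games were studied by Ackermann, Röglin and Vöcking [1]. The order $\log m/\log\log m$ is familiar from the maximum load in a single equilibrium on $m$ machines [9, 10]. In Theorem 3 it arises for the social cost, with $m$ counting equilibria. The assignments of lines to points in that theorem are borrowed from hat guessing [6].

Tolls for atomic congestion games were introduced in [7] and developed in [5, 14, 15]. For the price of anarchy, local tolls come close to the best known instance-dependent ones [14, 15]. Theorems 5 and 6 show that for transitions the two kinds have different exponents. Deriving tolls from a convex relaxation follows [5, 15]. The Poisson moment bound behind Theorem 2 is standard in randomised rounding [12], and the effective degree is the Shtarkov sum [20] of the beliefs.

## 8 Conclusions and Future Work

In polynomial congestion games, the worst-case cost of miscoordination is the product of two factors. Collisions between groups contribute $m^d$. The choice of an unfavourable equilibrium by each player contributes a factor of order $m^{d/(d+1)}$. The second factor is constant in symmetric games and polylogarithmic in matroid games. Instance-dependent tolls also reduce it to a polylogarithm, whereas local tolls leave its order unchanged. Both factors become constant when the players sample independently from a common belief.

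One gap remains in our table. For instance-dependent tolls, the upper and lower bounds differ by a factor of order $(\log m/\log\log m)^d$, and we do not know which is tight. Our matroid bound is proved for pure equilibria only. Weighted players and restricted network topologies are natural next cases.

## A Omitted Proofs

*Proof of Proposition 1.* Linear costs are subadditive, so Theorem 1 gives the lower bound.

For the upper bound, a nondecreasing subadditive $c$ satisfies $c(X)\le\lceil X/x\rceil c(x)\le2(X/x)c(x)$ for integers $1\le x\le X$. The proof of Lemma 1 therefore gives $\mathrm{SC}(t)\le2mW$.

Let $T,y\ge1$ and $x\ge0$ be integers. If $x+1\le Ty$, then $c(x+1)\le Tc(y)$. Otherwise $x\ge Ty$ and $c(x+1)\le2c(x)$. In both cases,
$$y\,c(x+1)\le T\,y\,c(y)+\tfrac2T\,x\,c(x).$$
With $T=4$, inequality (2) shows that every equilibrium costs at most $8\,\mathrm{OPT}$.

Let $y_{ek}\le y_e$ be the number of players of $G_k$ who use $e$ in $o$. When $y_e\ge1$, multiply the last display by $y_{ek}/y_e$, with $x=n_e(s^k)$ and $y=y_e$. Summing over $e$ and $k$ and using (2),
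$$W\le T\cdot\mathrm{OPT}+\frac2T\sum_k\mathrm{SC}(s^k)\le\Big(T+\frac{16m}T\Big)\mathrm{OPT}.$$
Take $T=\lceil4\sqrt m\,\rceil$. ∎

*Proof of Theorem 2.* The second inequality is Lemma 3. For the first, condition on $s^1,\dots,s^r$ and discard the indices with $\nu_k=0$. By linearity, it suffices to treat one resource $e$ with cost $x^a$, where $0\le a\le d$.

Put $x_k=\sum_{i:\,e\in s_i^k}\mu_{ik}$, so that $x_k\le\nu_k\,n_e(s^k)$. The resource contributes $W_e=\sum_kx_k\,n_e(s^k)^a$ to $W$.

Its load $X$ in $t$ is a sum of independent indicators, with mean $\bar x=\sum_kx_k$. The $j$-th factorial moment of $X$ is thus at most $\bar x^j$, and
$$\mathbb E X^{a+1}\le\sum_{j=1}^{a+1}S(a+1,j)\,\bar x^j .$$
For $1\le j\le a+1$, Hölder's inequality gives
$$\bar x^j\le\Big(\sum_k\nu_k\Big)^{j-1}\sum_kx_k\Big(\frac{x_k}{\nu_k}\Big)^{j-1}\le m^{j-1}W_e .$$
The last step uses that $n_e(s^k)\ge1$ whenever $x_k>0$. Since $S(a+1,j)\le S(p,j)$, we obtain $\mathbb EX^{a+1}\le B(m)\,W_e$. ∎

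*Proof of Theorem 4.* Start from the game of Section 3.2. Each player's strategies are nonempty and pairwise disjoint, and $\varepsilon=\min_ec_e(1)>0$. Let $\Gamma$ be the bipartite graph that joins each player to the resources appearing in her strategies.

**Covers.** The graph $\Gamma$ has finite covers of arbitrarily large girth, by the following standard construction. Take the vertex set $V(\Gamma)\times\mathbb Z_2^{E(\Gamma)}$, and let the lifts of each edge flip the coordinate of that edge. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times. So the girth at least doubles, and we can iterate.

Choose a $\kappa$-fold cover $\Gamma'$ of girth $\gamma$, where $\varepsilon\gamma/2$ exceeds every player's cost in $s^1,\dots,s^m$. Resources of $\Gamma'$ inherit their cost functions. Strategy $k$ of a player of $\Gamma'$ consists of her neighbours that lie over strategy $k$ of the original player.

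Lifting a profile preserves all loads, individual costs and deviation costs, and it multiplies the social cost by $\kappa$. Hence the lifts of $s^1,\dots,s^m$ are equilibria. The ratio between the lifted transition and the lift of $s^0$ is still $Hm^d$.

**The network.** Represent the resources of $\Gamma'$ by vertex-disjoint arcs, and give each player a new source and a new sink. For each of her strategies, order its resources arbitrarily. Link them into a path from her source to her sink by new zero-cost arcs, which we say she *owns*. It remains to show that no other path is a profitable deviation.

A simple source–sink path of player $i$ alternates between owned arcs and distinct resource arcs $e_1,\dots,e_r$. Let the successive owners be $j_0,\dots,j_r$, so that $j_0=j_r=i$. If all the owners equal $i$, the path is one of her intended strategies, because these are disjoint.

Otherwise, consider the closed walk $j_0,e_1,j_1,\dots,e_r,j_r$ in $\Gamma'$, and delete the steps with $j_{l-1}=j_l$. What remains is a nonempty closed walk with no repeated edge, so it contains a cycle. Thus $2r\ge\gamma$, and the path costs at least $\varepsilon\gamma/2$, which is not profitable.

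The lifted profiles are therefore equilibria of the routing game, and its $m$-PoTA is at least $Hm^d$. ∎
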